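# Polynomial-Time Approximation for Capacitated Norms of Radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of partitioning $n$ points of a metric space into at most $k$ clusters under hard, non-uniform capacities, so as to minimize a monotone symmetric norm of the cluster radii. Every such norm has a constant-factor approximation in time $f(k)\cdot\mathrm{poly}(n)$. We ask which norms can be approximated in polynomial time.

Our main algorithm controls the sum and the maximum of the radii together. If some solution has maximum radius $R$ and total radius $\Lambda$, it finds one with maximum radius $n^{o(1)}R$ and total radius $n^{\varepsilon}\Lambda$, and it violates neither $k$ nor any capacity. Hence every norm within a factor $k^{o(1)}$ of one of the form $\max\{\|r\|_\infty,\|r\|_1/K\}$ has an $n^\varepsilon$-approximation. For the $L_p$ norm the ratio is $n^\varepsilon k^{(p-1)/p^2}$. For the sum of radii we obtain $O(\log n)$.

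Conversely, under the Projection Games Conjecture, norms that are polynomially far from this form are hard to approximate within a polynomial factor. For $L_p$ the exponent is $\Omega((p-1)/p^2)$. Without the conjecture, we show that for $1<p<\infty$ every constant factor is NP-hard, even with uniform capacities.

## 1 Introduction

In capacitated clustering we are given $n$ points in a metric space, a number $k$, and a capacity $U_x$ for each point $x$. We open at most $k$ centers and assign every point to one of them, so that a center $x$ receives at most $U_x$ points. We consider objectives that are norms of the vector of cluster radii. The $L_\infty$ norm gives capacitated $k$-center, and the $L_1$ norm gives capacitated sum of radii.

Capacitated $k$-center has a polynomial-time constant-factor approximation [KS00, CHK12, ABC+15]. For the other norms, progress has come from fixed-parameter tractable (FPT) algorithms, whose running time is exponential in $k$. Inamdar and Varadarajan [IV20] and Bandyapadhyay, Lochet and Saurabh [BLS23] gave the first constant factors for the sum of radii. Jaiswal, Kumar and Yadav [JKY24] improved the factors and treated every $L_p$ norm. Filtser and Gadekar [FG24] obtained $3+2\sqrt2+\varepsilon$ for every monotone symmetric norm. For the sum of radii the optimal FPT ratios are now known: they are 3 for general capacities and 2 for uniform capacities [FLF+26] (see also [DL26]).

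It has remained unclear whether the exponential running time is needed. The lower bound of [JKY24] applies to one small constant, and the later ones stop at 3. In the other direction, we know of no earlier polynomial-time algorithm that respects all constraints and improves on simply using a capacitated $k$-center solution.

We show that the answer depends strongly on the norm. The sum of the radii, their maximum, and the two together can be approximated within $n^\varepsilon$ for every $\varepsilon>0$. Under the Projection Games Conjecture, norms that are polynomially far from these cannot. In particular, $L_2$ is much harder than either $L_1$ or $L_\infty$, although the FPT algorithms treat the three alike.

### 1.1 Our Results and Techniques

We begin with the sum of radii. Take a random hierarchical partition of the points. If $t$ centers of a part may serve points outside it, an exchange argument lets us take them to be its $t$ points of largest capacity. A part then interacts with the rest of the instance through one number, its net export of capacity, and dynamic programming applies.

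**Theorem 1.** *Capacitated sum of radii with arbitrary hard capacities has a randomized polynomial-time $O(\log n)$-approximation.*

This method does not bound the largest radius, because a cluster that is cut high in the hierarchy is repaired with a very large ball. To avoid this, we stop the hierarchy at cells of diameter $O(R\log n)$ and pass spare capacity between neighboring cells as a flow. We must then choose a small support for the flow, keep its congestion low, and still serve every point with at most $k$ centers. There are three ingredients.

* Every flow can be rerouted along a tree of series-parallel networks that uses each original edge only $n^{o(1)}$ times. A dynamic program can search over such structures.
* The dynamic program may count a cell many times. However, the number of centers that a cell needs is a convex function of its export. Averaging $n^{O(\delta)}$ outputs therefore closes all but an $O(n^{-\delta})$ fraction of the gap to the optimum, and constantly many rounds close it entirely.
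* A flow of congestion $\kappa$ can be turned into an assignment that violates no capacity, by enlarging radii by a factor $O(\kappa\log^2 n)$.

**Theorem 2.** *For every $\varepsilon>0$ there is a randomized polynomial-time algorithm with the following guarantee. Suppose it is given $R$ and $\Lambda$ such that some solution has maximum radius at most $R$ and sum of radii at most $\Lambda$. Then with probability at least $1/2$ it returns a solution with maximum radius at most $n^{o(1)}R$ and sum of radii at most $n^\varepsilon\Lambda$.*

Now let $\|\cdot\|$ be a monotone symmetric norm on $\mathbb R^k$, scaled so that the unit coordinate vectors have norm 1. Let $\varphi(t)$ be the norm of a 0/1 vector with $\lceil t\rceil$ ones, and define
$$K=k/\varphi(k),\qquad \chi=\varphi(K).$$
The number $\chi$ bounds the distortion between the norm and $\max\{\|r\|_\infty,\|r\|_1/K\}$ (Section 3.4).

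**Corollary 3.** *Every monotone symmetric norm of the radii has a randomized polynomial-time $n^\varepsilon\chi$-approximation. For $L_p$ the ratio is $n^\varepsilon k^{(p-1)/p^2}\le n^\varepsilon k^{1/4}$.*

Our next result shows that $\chi$ also identifies the hard norms. A chain of $t$ full clusters carries one unit of spare capacity over a distance $D$ and adds $t(D/t)^p$ to the sum of $p$-th powers. For $p>1$ this tends to zero as $t$ grows. Such chains let us encode a fixed-charge flow problem in the metric.

**Theorem 4.** *The following hold on instances with $k=n$ and three distinct capacities. Here $p\in(1,\infty)$ is a fixed rational.*

*(a) For every $\varepsilon>0$, the $L_p$ problem has no polynomial-time $2^{(\log k)^{1-\varepsilon}}$-approximation, unless NP has quasi-polynomial-time algorithms.*

*(b) Under the Projection Games Conjecture, the $L_p$ problem is NP-hard to approximate within $k^{c(p-1)/p^2}$, where $c>0$ is an absolute constant.*

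*(c) Fix a monotone symmetric norm on $\mathbb R^k$ for each $k$, with $\varphi$ computable in time $\mathrm{poly}(k)$. Suppose that $\chi\ge k^\sigma$ for some $\sigma>0$ and all large $k$. Under the same conjecture, the problem is NP-hard to approximate within $k^{\Omega(\sigma^2)}$.*

Thus $\chi=k^{o(1)}$ gives an $n^\varepsilon$-approximation for every $\varepsilon$, while $\chi=k^{\Omega(1)}$ gives polynomial hardness. A simpler use of chains rules out a constant factor even for uniform capacities.

**Theorem 5.** *For every rational $p\in(1,\infty)$, the $L_p$ problem with uniform capacities is NP-hard to approximate within $\Omega((\log k)^{1/p})$.*

So for $1<p<\infty$, neither algorithm of [JKY24] has a polynomial-time counterpart with any constant ratio, unless P = NP. We do not settle whether a constant factor is possible for $p=1$. Our upper and lower exponents for $L_p$ agree only up to an absolute constant factor.

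### 1.2 Preliminaries

An instance consists of a metric space $(P,d)$ with $n$ points, an integer $k\le n$, and integer capacities $0\le U_x\le n$. A *solution* opens at most $k$ distinct points and assigns all points to them within the capacities. As in [JKY24], a center need not be assigned to itself. An empty cluster has radius 0, and the radius vector is padded with zeros to length $k$. We write $B(x,r)$ for the ball of radius $r$ around $x$.

Hidden constants may depend on $\varepsilon$. We assume that $n$ is large in terms of $\varepsilon$, since smaller instances can be solved by enumeration. We use three known results.

**Fact A** [MN07]. *For every $\Delta>0$ one can sample in polynomial time a partition of $P$ into parts of diameter at most $\Delta$ such that, for $r\le\Delta/8$, the ball $B(x,r)$ is split with probability at most $\frac{16r}{\Delta}\ln\frac{|B(x,\Delta)|}{|B(x,\Delta/8)|}$.*

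**Fact B** [Räc02]. *For every connected graph with $N$ vertices and edge capacities there is a rooted tree of depth $O(\log N)$, whose leaves are the vertices, with the following property. Give each tree edge the capacity of the graph cut that it defines. Then every multicommodity demand that can be routed in the tree can be routed fractionally in the graph with congestion $O(\log^3N)$.*

**Fact C** (multiplicative weights, see [AHK12]). *Let $\alpha\ge1$ and $\xi,\zeta\in(0,1)$. Suppose that for every probability vector $y\in\mathbb R^M$ an oracle returns $u\in[0,\alpha]^M$ with $y\cdot u\le1+\xi$. Then for any $T\ge C\alpha\zeta^{-2}\log(2M)$, with $C$ an absolute constant, $T$ adaptive calls produce vectors whose average is at most $1+\xi+O(\zeta)$ in every coordinate.*

### 1.3 Related Work

Without capacities, the sum of radii has a constant-factor approximation [CP04] and a quasi-polynomial approximation scheme based on random partitions [GKK+10]. Grandoni, Gupta and Yadav gave an FPT approximation scheme [GGY26] and later a polynomial-time one (see the account in [FLF+26]). Moving spare capacity from cluster to cluster is also central to the FPT algorithm of [FLF+26] for uniform capacities.

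Several of our steps adapt earlier ideas. The cells come from ball carving with exponential radii [Bar96]. Our rounding of fractional numbers of centers is a path version of the tree transfers of An et al. [ABC+15]. Lemma 9 is a variant of a theorem of Bamas, Li and Rohwedder [BLR25] on dynamic programs with packing constraints; we prove the form that we need. Pairing opposite demands inside a cut-approximating tree, as we do in Lemma 8, is related to work on thin matchings [HO]. The reduction for Theorem 4 follows the pattern of the Label Cover reductions for fixed-cost flow [EKS05, CKLN13].

Section 2 proves Theorem 1. Section 3 proves Theorem 2 and Corollary 3. Section 4 contains the lower bounds.

## 2 Sum of Radii

Fix a reference solution $\mathcal O$. If all its radii are 0, then every point serves itself and there is nothing to do. Otherwise we scale so that its radii are at most 1 and sum to at most $\Lambda$, where $\Lambda\ge1$.

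**The hierarchy.** Suppose that $P$ is partitioned into *cells* of diameter at most $\Delta_0$, where $\Delta_0\ge1$. Put $\Delta_i=8^{-i}\Delta_0$, and let $H$ be least with $\Delta_H\le1/n$. We build a forest whose nodes are subsets of $P$. The cells form level 0. For $1\le i\le H$, level $i$ refines level $i-1$ by a partition from Fact A with parameter $\Delta_i$. Level $H+1$ consists of the singletons. A cell $a$ has weight $\omega_a=1$, and a node $a$ at level $i\ge1$ has weight $\omega_a=\Delta_{i-1}$.

**Permits and exports.** A *permit vector* $m$ gives each node $a$ an integer $0\le m_a\le n$, the number of centers in $a$ that may serve points outside $a$. Its weight is $\omega(m)=\sum_a\omega_am_a$. Let $\mathrm{top}_a(t)$ be the sum of the $\min\{t,|a|\}$ largest capacities in $a$.

For $0\le j\le|a|$ we define $g^m_a(j)$, which models the net capacity that $a$ can export when it opens $j$ centers. For a leaf $a=\{x\}$ let $h_a(0)=-1$ and $h_a(1)=U_x-1$. For a node $a$ with children $a_i$ let $h_a(j)=\max\{\sum_i g^m_{a_i}(j_i):\sum_ij_i=j\}$. In both cases
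$$g^m_a(j)=\min\{h_a(j),\ \mathrm{top}_a(m_a)\}.$$

**Algorithm 1.**

1. Guess the largest optimal radius and scale it to 1.
2. Join points at distance at most 1, and let the cells be the connected components. Build the hierarchy with $\Delta_0=n$.
3. Find a permit vector $m$ of least weight and integers $j_v$ with $\sum_vj_v\le k$, such that $m_v=0$ and $g_v^m(j_v)\ge0$ for every cell $v$.
4. Cluster each cell by Lemma 3.

### 2.1 Analysis

**Lemma 1.** *The function $g_a^m$ is integer valued, nondecreasing and concave in $j$, and nondecreasing in $m$. Its increments are at most the largest capacity in $a$. For integers $j$ and $b$, a lightest permit vector on the subtree of $a$ with $g_a^m(j)\ge b$ can be found in polynomial time, also when $m_a$ is prescribed.*

*Proof.* The increments of $h_a$ are those of its children, sorted in decreasing order. Taking the minimum with a constant preserves all the stated properties. All values lie in $[-n,n^2]$. For an inner node, $g_a^m(j)\ge b$ holds exactly when $\mathrm{top}_a(m_a)\ge b$ and there are pairs $(j_i,b_i)$ with $g_{a_i}^m(j_i)\ge b_i$, $\sum j_i=j$ and $\sum b_i\ge b$. This gives a dynamic program with polynomially many states. ∎

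Step 3 is therefore a knapsack problem over the cells.

For a node $a$, let $j_a^\star$ be the number of centers of $\mathcal O$ in $a$. Let $m_a^\star$ count those that serve a point outside $a$. Let $b_a^\star$ be the number of points served by centers in $a$, minus $|a|$.

**Lemma 2.** *Every node satisfies $g_a^{m^\star}(j_a^\star)\ge b_a^\star$. If $s$ centers of $\mathcal O$ serve a point outside their cell, then $\mathbb E[\omega(m^\star)]=O(s\Delta_0+\Lambda\log n)$.*

*Proof.* The quantity $b^\star$ is additive over children, and it is at most $h_a(j^\star_a)$ at a leaf. Also, $b_a^\star$ is at most the number of outside points served from $a$, which is at most $\mathrm{top}_a(m_a^\star)$. The first claim follows by induction.

Consider a center of radius $r$. If it is first separated from one of its points at level $i\le H$, it contributes $O(\Delta_i)$ to $\omega(m^\star)$. Otherwise it contributes at most $1/n$. Level 0 accounts for $O(s\Delta_0)$ in total. The levels $i\geq1$ with $\Delta_i<8r$ account for $O(r)$. On the other levels the logarithms in Fact A telescope, and the expected contribution is $O(r\log n)$. ∎

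A *partial clustering* of a node $a$ opens some points of $a$ and labels each of them *free* or *busy*. Busy centers serve points of $a$ within their capacities, and free centers serve nobody yet. The *balance* is the total capacity of the free centers minus the number of unserved points of $a$. To *free* a busy center is to make it free and its points unserved. This never lowers the balance.

**Lemma 3.** *Given $a$, $m$ and $j$, one can find in polynomial time a partial clustering of $a$ with $j$ centers, at most $m_a$ of them free, and balance at least $g_a^m(j)$. The radii of the busy centers sum to at most the weight of $m$ on the proper descendants of $a$.*

*Proof.* For an inner node, combine the partial clusterings of the children for a split that attains $h_a(j)$. For a leaf, open its point as a free center if $j=1$. The balance is at least $h_a(j)$. Let $\Phi$ be the set of free centers. If $|\Phi|\le m_a$ we are done.

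Otherwise let $T$ consist of $m_a$ points of $a$ of largest capacity. Free each busy point of $T$. Open each closed point of $T$ as a free center, in place of a center of $\Phi\setminus T$. There are enough such centers because $|\Phi|>|T|$. Neither operation lowers the balance.

Now make the remaining centers of $\Phi\setminus T$ busy, and give them unserved points until they are full or no such point is left. In the first case the balance is unchanged. In the second it equals $\mathrm{top}_a(m_a)$. At an inner node there are at most $\sum_im_{a_i}$ new busy centers, each of radius at most $\mathrm{diam}(a)\le\omega_{a_i}$. At a leaf the radius is 0. ∎

*Proof of Theorem 1.* Let $\mathcal O$ be optimal. For the correct guess, no cluster of $\mathcal O$ leaves its cell. By Lemma 2, Step 3 finds permits of expected weight $O(\Lambda\log n)$. Since $m_v=0$, Lemma 3 leaves no free center, so a nonnegative balance means that every point is served. The cost is at most $\omega(m)$. ∎

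## 3 Sum and Maximum Radius Together

We now prove Theorem 2. We may assume $0<R\le\Lambda\le nR$, and we scale so that $R=1$. Let $\mathcal O$ be the promised solution. Assume $\varepsilon\le1$, and put $\delta=\varepsilon/12$ and $\eta=n^{-3}$.

The algorithm maintains permits, a set of links between neighboring cells, and a flow on these links. Cells in the same connected component may use fractional numbers of centers, and only the total of each component is rounded up. The algorithm buys permits and links until these rounded totals sum to at most $k$.

### 3.1 Algorithm Description

**Cells.** Go through all points in a fixed order. At each point draw an independent exponential radius of mean 1, and let the points of that ball that have not been taken yet form a *part*. Abort if some radius exceeds $3\ln n$.

Next choose a maximal set of points at pairwise distance greater than $6\ln n+2$. A part meets the unit ball of at most one chosen point. Assign the part to that point if there is one, and to the nearest chosen point otherwise. The parts assigned to one point form a cell. Every cell contains a unit ball and has diameter at most $\Delta_0=O(\log n)$. Build the hierarchy of Section 2 on these cells.

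**Links and flows.** A *link* is a pair $(x,w)$, where $w$ is a cell and $x\notin w$ is a point within distance 1 of $w$. We regard it as an edge from the cell of $x$ to $w$. A *flow* $f$ gives each link a rational value, possibly negative, and $b_v(f)$ is the net outflow of the cell $v$. The flow has *congestion at most* $\kappa\ge1$ if
$$\sum_w|f(x,w)|\le\kappa U_x\ \text{ for all }x,\qquad \sum_x|f(x,w)|\le\kappa|w|\ \text{ for all }w.\tag{1}$$

**States.** Extend $g_v^m$ to real arguments by linear interpolation, and define
$$c_v^m(b)=\min_{1\le j\le|v|}\Big(j+8n\cdot\max\{0,\ b-g_v^m(j)\}\Big).\tag{2}$$
This is the fractional number of centers that $v$ needs in order to export $b$, with a penalty for any shortfall. By Lemma 1 it is convex in $b$ and nonincreasing in $m$.

A *state* $S=(m,E,f)$ consists of a permit vector, a set of links, and a flow supported on $E$. Its *price* is $|E|+\omega(m)$. Its *components* are those of the undirected graph that $E$ forms on the cells. For a tolerance $\tau\ge0$ and a union $W$ of components, let
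$$z_\tau(S,W)=\sum_{\text{components }C\subseteq W}\Big\lceil\sum_{v\in C}\big(c_v^m(b_v(f))-\tau\big)\Big\rceil .$$
We write $z_\tau(S)$ when $W$ contains all cells.

**The procedure Improve.** A call $\mathrm{Improve}(S,W,\beta,\gamma,\cdot)$ takes a state, a union $W$ of its components, a budget $\beta$ and a positive integer $\gamma$. It uses the current tolerance $\tau$. It either fails or returns a state $S'$. This state keeps all links and permits of $S$, agrees with $S$ outside $W$, and exceeds the price of $S$ by at most $n^{5\delta}\beta$. The last argument selects one of two guarantees.

* If it is a *root* cell, then $z_{\tau+\eta}(S',W)\le z_\tau(S,W)-\gamma$, and $S'$ differs from $S$ only inside the component of $S'$ that contains the root.
* If it is an integer $r$, then $z_{\tau+\eta}(S',W)\le z_\tau(S,W)-\gamma+n^{5\delta}r$.

The results of calls on disjoint sets $W$ can be applied together. The procedure is given in Section 3.3. Below, $\beta_0$ is a sufficiently large constant times $\Lambda\log n$.

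**Algorithm 2.**

1. Build the cells and the hierarchy. Let $S$ have no permits and no links, and let $\tau=0$.
2. While $G:=z_\tau(S)-k$ is positive, run the following *phase*.
   * (a) Set $\beta=n^{6\delta}\beta_0/G$. Give the links of $S$ length 0 and all other links length 1. Distances between cells in this phase are undirected shortest-path distances for these lengths. Let $N(X,t)$ be the set of cells within distance $t$ of $X$.
   * (b) Call a cell $v$ *promising* if $\mathrm{Improve}(S,N(v,\beta),\beta,1,v)$ succeeds. Choose a maximal set $V_0$ of promising cells at pairwise distance greater than $2\beta$.
   * (c) If $|V_0|\ge G$, apply the results for $G$ cells of $V_0$, add $\eta$ to $\tau$, and go to Step 3.
   * (d) Join cells of $V_0$ at distance at most $6\beta$, and let $V_1,V_2,\dots$ be the connected groups. The *regions* $W_i=N(V_i,3\beta)$ are disjoint. Fix $v_i\in V_i$. Let $\gamma_i$ be the largest $\gamma\le G$ for which $\mathrm{Improve}(S,W_i,(6|V_i|+3\gamma)\beta,\gamma,v_i)$ succeeds, or 0 if there is none.
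   * (e) Apply these results region by region, stopping early if the applied $\gamma_i$ sum to at least $G$. Add $\eta$ to $\tau$.
   * (f) If $z_\tau(S)>k$, replace $S$ by $\mathrm{Improve}(S,\text{all cells},12\beta G,\,z_\tau(S)-k,\,\lfloor G/n^{6\delta}\rfloor)$ and add $\eta$ to $\tau$. Abort if this call fails.
3. Convert $S$ into a solution by Lemma 7.

### 3.2 Analysis

Let $f^\star(x,w)$ be the number of points of $w$ that $x$ serves in $\mathcal O$, and let $E^\star$ be the set of links on which it is positive. The flow $f^\star$ has congestion 1, and $b_v(f^\star)=b_v^\star$. Every cell contains a unit ball and hence a center of $\mathcal O$, so $j_v^\star\ge1$.

**Lemma 4.** *With probability at least $2/3$, Step 1 does not abort and $|E^\star|+\omega(m^\star)\le\beta_0$.*

*Proof.* Step 1 aborts with probability at most $n^{-2}$. Consider a ball of radius $r\le1$. The exponential distribution is memoryless. Hence a carving step that takes one of the remaining points of this ball takes all of them with conditional probability at least $e^{-2r}$. So the ball meets at most $e^{2r}\le1+7r$ parts in expectation. Merging parts cannot increase this number, and thus $\mathbb E|E^\star|\le7\Lambda$. Now apply Lemma 2 with $s\le|E^\star|$, and Markov's inequality. ∎

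We assume this event from now on. The next definition describes when Improve succeeds.

**Definition.** A *target* for $S=(m,E,f)$ consists of a union $X$ of components, a subset $Y\subseteq X$, a set $F$ of links inside $X$, and a flow $f'$ on the links of $E\cup F$ inside $X$ such that $b_v(f')=b_v^\star$ for all $v\in Y$. Its *pieces* are the components of $X$ under $E\cup F$. Its *price* is $|F|$ plus the weight of $m^\star$ on the subtrees of the cells in $Y$. Its *value* is
$$\sum_{v\in Y}j_v^\star+\sum_{v\in X\setminus Y}c_v^m(b_v(f'))-\tau|X|,$$
and its *gain* is $z_\tau(S,X)$ minus its value.

**Lemma 5.** *Suppose that the flow of $S$ has congestion at most $\kappa\le n$, that its values are multiples of $1/Q$ with $Q=n^{O(1)}$, and that $\gamma\le9n^2$. Then Improve runs in polynomial time. A returned flow has congestion at most $n^{o(1)}\kappa$, and its values are multiples of $1/(QQ_0)$, where $Q_0=n^{O(1)}$ depends only on $n$ and $\delta$.*

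*Suppose also that there is a target with $X\subseteq W$, price at most $\beta$ and gain at least $\gamma$, whose flow obeys the same bounds $\kappa$ and $Q$. In a rooted call, suppose that it has one piece, which contains the root. Otherwise suppose that it has at most $r$ pieces. Then the call succeeds with probability $1-2^{-\Omega(n)}$.*

We prove this in Section 3.3. There are polynomially many calls, so we may assume that every call that has a target succeeds.

**Lemma 6.** *Each phase raises the price by $O(n^{11\delta}\beta_0)$ and ends with $z_\tau(S)-k\le G/n^\delta$.*

*Proof.* We have $|V_0|<G$ in (d), and the $\gamma_i$ applied in (e) sum to less than $2G$. So the budgets of the applied calls sum to $O(\beta G)$, which gives the price bound. If the test in (c) holds, or if $\sum_i\gamma_i\ge G$, the phase ends with $z_\tau(S)\le k$. Assume that neither happens. We must exhibit a target for the call in (f).

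Let $S=(m,E,f)$ and $\tau$ denote the state and tolerance at the start of the phase. A *block* is a component of the cells under $E\cup E^\star$. For a block $Z$, let
$$\gamma_Z=z_\tau(S,Z)-\sum_{v\in Z}j^\star_v,$$
and let $\pi_Z$ be its share of $|E^\star|+\omega(m^\star)$. Call $Z$ *useful* if $\gamma_Z\ge1$. The $\gamma_Z$ of the useful blocks sum to at least $G$. Call $Z$ *small* if $\pi_Z\le\beta$ and *large* otherwise. There are at most $r=\lfloor G/n^{6\delta}\rfloor$ large blocks.

A small useful block $Z$ has diameter at most $\beta$. Taking $X=Y=Z$ with the links and flow of $\mathcal O$ gives a target, so the cells of $Z$ are promising. Hence $Z$ is within distance $2\beta$ of some group $V_i$ and lies in $W_i$. Let $s_i$ be the sum of $\gamma_Z$ over the small useful blocks in $W_i$.

We claim that $\gamma_i\ge s_i$. Suppose $s_i\ge1$, put $\gamma=\min\{G,s_i\}$, and choose at most $\gamma$ of these blocks whose $\gamma_Z$ sum to at least $\gamma$. Let $Y$ be their union. Let $F$ contain the links of $E^\star$ in $Y$, together with the links outside $E$ of shortest paths that connect $V_i$ and join each chosen block to $V_i$. These paths stay in $W_i$. Let $X$ be the union of the components that meet $Y$, $V_i$ or a path. Use the flow $f^\star$ on $Y$ and $f$ on $X\setminus Y$. This target has one piece, gain at least $\gamma$, and price at most $(6|V_i|+3\gamma)\beta$. So $\gamma_i\ge\gamma$, and the claim follows because $\gamma_i<G$.

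Let $S'$ be the state after (e), and let $I$ index the regions that meet a large useful block. We define a target for $S'$. Let $Y$ be the union of all large useful blocks and of the small useful blocks in the regions $W_i$ with $i\in I$. For each $i\in I$, take paths inside $W_i$ that connect $V_i$, join each small useful block of $W_i$ to $V_i$, and join one large useful block to $V_i$. Let $F$ consist of their links outside $E$ and the links of $E^\star$ in $Y$. Let $X$ be the union of the components of $S'$ that meet $Y$ or a path. Use $f^\star$ on $Y$ and the old flow $f$ on $X\setminus Y$.

Every piece contains a large block, so there are at most $r$ pieces. There are at most $\sum_is_i<G$ small useful blocks. So the price is at most $\beta_0+(6+2+3)\beta G\le12\beta G$. The value is at most $z_\tau(S,X)-\sum_{Z\subseteq Y}\gamma_Z$.

The set $X$ avoids every region $W_i$ with $i\notin I$, and there $z_{\tau+\eta}(S',W_i)\le z_\tau(S,W_i)-s_i$. Everywhere else outside $X$, the states $S'$ and $S$ agree, because $X$ contains the component of $v_i$ for each $i\in I$. So the value of the target plus $z_{\tau+\eta}(S',\cdot)$ on the complement of $X$ is at most
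$$z_\tau(S)-\sum_{Z\text{ useful}}\gamma_Z\le k.$$
Thus the gain is at least $z_{\tau+\eta}(S')-k$. If the call in (f) is made, it succeeds and leaves an excess of at most $n^{5\delta}r\le G/n^\delta$. ∎

Initially $z_0(S)\le n+8n^2\le9n^2$, so there are $O(1/\delta)$ phases. Within a phase, at most two applied calls affect any one cell. By Lemma 5 and induction, all flows have congestion $n^{o(1)}$ and a common denominator $n^{O(1)}$. The final state has $z_\tau(S)\le k$, price $O(n^{11\delta}\beta_0)$ and $\tau=O(\eta)\le1/(4n^2)$. The next lemma therefore completes the proof of Theorem 2.

**Lemma 7.** *Let $S$ have price $\pi$, congestion at most $\kappa$, and $z_\tau(S)\le k$ for some $\tau\le1/(4n^2)$. Then one can find in polynomial time a solution with maximum radius $O(\kappa\log^2n)$ and sum of radii $O(\kappa\pi\log^2n)$.*

*Proof.* Write $g_v=g_v^m$ and $b_v=b_v(f)$. Let $u_v$ be the largest capacity in $v$. Hops between cells are counted along the links of $S$.

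*Step 1: integral numbers of centers.* Let $j_v$ attain the minimum in (2). The values $c_v^m(b_v)$ sum to at most $2n$, so the shortfalls $\max\{0,b_v-g_v(j_v)\}$ sum to at most $1/4$.

The cube of a connected graph has a Hamiltonian path [Kar68]. So we can order each component as $v_1,\dots,v_t$, with consecutive cells at most three hops apart. Each cell contributes up to two items, in this order:

* if $j_v$ is not an integer, an item of *mass* $j_v-\lfloor j_v\rfloor$ and *size* $g_v(\lceil j_v\rceil)-g_v(\lfloor j_v\rfloor)\le u_v$;
* a *main item* of mass 1 and size $u_v$.

Sweep through the items, carrying at most one item of fractional mass. When the carried item meets a new item, move as much mass as possible from the item of smaller size to the other, keeping both masses in $[0,1]$. On a tie, move mass to the new item. At most one item seen so far then has fractional mass, and we carry it on. At the end, set the mass of the carried item to 0 if it is at most $\tau t$, and to 1 otherwise.

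Let $j_v'$ be $\lfloor j_v\rfloor-1$ plus the final masses of the items of $v$. In each component $\sum j'_v=\lceil\sum j_v-\tau t\rceil$, so altogether $\sum_v j_v'\le k$. Call mass times size the *volume* of an item. Checking the possible final masses shows that $g_v(j_v')-g_v(j_v)$ is at least the change in the total volume of the items of $v$.

The item carried out of $v_i$ has size at most $u_{v_i}$, and no move lowers the total volume. Hence an interval $v_a,\dots,v_b$ loses volume at most $u_{v_{a-1}}$ to the item carried into it, and at most $u_{v_b}$ through the item carried out of it. If $a=1$ the first loss is absent. If $b=t$ the second is at most $\tau tn$, and these losses total at most $1/4$ over all components. So for every set $Z$ of cells,
$$\sum_{v\in Z}g_v(j'_v)\ \ge\ \sum_{v\in Z}b_v-\frac12-\sum_{(v_i,v_{i+1})\text{ separated by }Z}u_{v_i}.\tag{3}$$

We also need the following property.

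$(*)$ *For each consecutive pair, some $v\in\{v_i,v_{i+1}\}$ has $j'_v\ge1$ and $u_v\ge u_{v_i}$.*

If the main item of $v_i$ ends with mass 1, take $v=v_i$. Otherwise there are two cases. It may be emptied into the first item of $v_{i+1}$, which then has size at least $u_{v_i}$. Or it may still be carried when the main item of $v_{i+1}$ is reached, and not be filled there. In both cases $u_{v_{i+1}}\ge u_{v_i}$, and the main item of $v_{i+1}$ keeps mass 1.

*Step 2: freeing centers along the links.* Apply Lemma 3 to each cell $v$ with $j_v'$ centers. In each cell that has $j'_v\ge1$ and is incident to a link, make a point of capacity $u_v$ a free center. If that point is closed, first free an open center and then replace it by the point. No balance decreases.

Next process the links $(x,w)$ of $S$ one by one. If $w$ has no busy center, do nothing; all its points are and remain unserved. Otherwise free a busy center $y\in w$. If $x$ is open, make it free as well. If $x$ is closed and $U_x>U_y$, close $y$ and open $x$ as a free center. The *witness* of the link is $x$ if $x$ is now open, and $y$ otherwise. It has capacity at least $U_x$, and it stays open and free. A center plays the role of $y$ at most once. So by (1), the links that a center witnesses carry a total flow of at most $2\kappa$ times its capacity.

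For a set $Z$ of cells, let $\mathrm{cap}(Z)$ be its free capacity and $\mathrm{dem}(Z)$ its number of unserved points. Let $\partial Z$ consist of the cells, on either side of the cut, that are within three hops of the other side. We bound $\mathrm{dem}(Z)-\mathrm{cap}(Z)$ using Lemma 3 and (3).

* The flow across the cut bounds $-\sum_{v\in Z}b_v$. Links with a witness carry at most $2\kappa\,\mathrm{cap}(\partial Z)$ of it. By (1), the others carry at most $\kappa\,\mathrm{dem}(\partial Z)$.
* By $(*)$, the last sum in (3) is at most $2\,\mathrm{cap}(\partial Z)$.
* Replacements of a center $y$ inside $Z$ by a center $x$ outside $Z$ remove at most $\mathrm{cap}(\partial Z)$ capacity from $Z$.

So $\mathrm{dem}(Z)-\mathrm{cap}(Z)\le\frac12+5\kappa(\mathrm{cap}+\mathrm{dem})(\partial Z)$. The left side is an integer, and hence
$$\mathrm{dem}(Z)-\mathrm{cap}(Z)\le10\kappa\,(\mathrm{cap}+\mathrm{dem})(\partial Z).\tag{4}$$

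*Step 3: Hall's condition.* For a set $A$ of cells, let $A_t$ be the set of cells within $t$ hops of it. We claim that $\mathrm{dem}(A)\le\mathrm{cap}(A_D)$ when $D$ is a large constant times $\kappa\log n$. Suppose not, and put
$$x_t=1+\mathrm{dem}(A_t\setminus A),\qquad y_t=1+\mathrm{cap}(A_D\setminus A_t).$$
Then $\mathrm{dem}(A_t)-\mathrm{cap}(A_t)\ge\max\{x_t,y_t\}$. For $3\le t\le D-3$ we have $\partial A_t\subseteq A_{t+3}\setminus A_{t-3}$, so (4) gives
$$\max\{x_t,y_t\}\le10\kappa\big(x_{t+3}-x_{t-3}+y_{t-3}-y_{t+3}\big).$$
Thus in every six steps, either $x$ grows or $y$ shrinks by a factor $1+1/(20\kappa)$. Both sequences are monotone and lie in $[1,n^2+1]$, a contradiction.

By Hall's theorem, the unserved points can be assigned to free centers at most $D$ hops away, within the capacities. These centers get radius $O(\kappa\log^2n)$, and there are at most $\sum_vm_v+4|E|\le4\pi$ of them. Busy centers have radius $O(\log n)$ each and total radius at most $\pi$. ∎

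### 3.3 The Procedure Improve

We need two lemmas that do not involve clustering. Let $\psi$ be an integer flow on a multigraph. A *cable* has two end vertices and an integer capacity, and is built by the following rules.

* An edge $e$ is a cable of capacity $|\psi_e|$.
* Cables joined in series form a cable whose capacity is the least of their capacities.
* Cables joined in parallel form a cable whose capacity is the sum of their capacities.
* The capacity of a cable may be lowered.

The same edge may be used many times. A cable can carry, in either direction, any integer amount up to its capacity, with each use of $e$ carrying at most $|\psi_e|$.

**Lemma 8.** *Suppose that the multigraph is connected, and that its numbers of vertices and edges and all $|\psi_e|$ are at most $N$. Then there is a spanning tree of cables that carries a flow with the same net outflows as $\psi$ and uses each edge at most $\exp(O(\sqrt{\log N\log\log N}))$ times in total.*

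*Proof.* Let $b$ be the vector of net outflows, and let $B=2^{\lceil\sqrt{\log N\log\log N}\rceil}$. For each edge with $\psi_e\ne0$, take $B$ parallel copies and lower the capacity to the power of $B$ in $[|\psi_e|,B|\psi_e|)$. Call these the *initial* cables. Before stage $i=0,1,\dots$ we have a network of cables that routes $b$. In it, every cable that is not a bridge either has capacity $B^i$ or is an initial cable of larger capacity.

*One stage.* Put $\ell=B^i$ and $L=B^{i+1}$. Fix an integral routing of $b$, and treat each 2-edge-connected component separately. Call its cables of capacity $\ell$ *low* and the others *high*. Let $b'$ be the net outflows of the flow on the low cables. We keep the high cables and their flow. We replace the low cables by new cables that route $b'$, each of which has capacity $L$ or is a bridge.

Form an auxiliary graph with one edge for each low cable and $B$ parallel edges for each high cable, all of capacity $\ell$. Take its tree from Fact B. Make the tree binary by inserting balanced binary trees, giving each inserted edge the total capacity of the original edges directly below it. The depth is now $O(\log^2N)$. Let $q(x)\ge\ell$ be the capacity of the edge above a node $x$. It is at least the capacity of the corresponding cut. Call this edge *thin* if $q(x)<L$. No high cable crosses the cut of a thin edge.

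A *parcel* is a signed integer amount held at a leaf. Split each entry of $b'$ into parcels of its sign, all of absolute value $L$ except for at most one smaller one. To *move* one parcel onto another is to add its amount to the other and delete it. The move creates a cable between their leaves, unless the leaves coincide. Parcels of amount zero are discarded.

We process the tree from the leaves up. At a node $x$, a parcel is *loose* if the path from its leaf to $x$ has a thin edge, and *firm* otherwise. A firm parcel is moved only onto a firm parcel, by a cable of capacity $L$. A loose parcel is moved by a cable whose capacity is its absolute amount rounded up to a multiple of $\ell$. A parcel is *undersized* if it is firm with absolute amount below $L/2$, or loose with absolute amount below $\ell$. At $x$ we do the following with the parcels below $x$.

1. While there are loose parcels of both signs, take two of opposite signs and move the smaller onto the larger. If the previous move left a survivor, use it as one of the two.
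2. Do the same with the firm parcels.
3. If the firm and the loose parcels now have opposite signs, pick a current firm parcel. Move loose parcels onto it until it vanishes or changes sign. Then pass to another firm parcel, first moving the current one onto it if it has not vanished. Stop when the next parcel needed does not exist.
4. All parcels now have the same sign. Merge undersized parcels of the same kind until at most one of each kind is left. If the edge above $x$ is thin, the total amount is below $L$; merge the remaining firm parcels, of which there are at most two.

All amounts stay at most $L$ in absolute value. At most two undersized parcels arrive from each child. At the root the parcels have one sign and sum to zero, so none is left. Hence the new cables route $b'$.

*The cables of loose moves are bridges.* Consider the graph of all high cables and the new cables created so far. We claim that the component of a loose parcel holds no other parcel. Moves preserve this. A parcel becomes loose by crossing a thin edge above some $x$. It is then the only firm parcel below $x$, and no cable leaves the leaves below $x$, so the claim holds for it too. When a loose parcel is moved, its old component is left without parcels, and no later cable touches it. So the cable of that move stays a bridge. Old bridges also stay bridges, since every new cable lies within one old 2-edge-connected component.

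*Building the new cables.* Give a firm parcel weight $L$, and a loose parcel of amount $a$ weight $\max\{\ell,|a|\}$. The parcels that cross the edge above $y$ have one sign, and their total amount is at most $q(y)$ in absolute value. So their total weight just after crossing is $O(q(y))$. Later the weight of a parcel can at most double, because a loose amount grows only in step 4, and only to below $2\ell$.

At a node $x$, the cables created at any one parcel have total capacity at most a constant times its weight on arrival. Indeed, it is moved at most once. In steps 1 and 2 it receives a total amount no larger than its own. In step 3 a firm parcel receives at most one firm parcel, and loose parcels of total amount at most $2L$. In each case all but $O(1)$ of the received parcels are not undersized. Step 4 has $O(1)$ moves.

Summing over the ancestors of $y$, the new cables put load $O(q(y)\log^2N)$ on the edge above $y$. By Fact B they can be routed fractionally in the auxiliary graph with polylogarithmic congestion. Split each of them into demands of size $\ell$, and round each demand independently to one path [RT87]. By the Chernoff bound, there is a choice in which each auxiliary edge lies on at most $\lambda=\log^{O(1)}N$ paths. Each new cable is the parallel composition of its paths.

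*All stages.* If each original edge is used at most $\mu$ times before a stage, it is used at most $\lambda(\mu+B^2)$ times after it. After $O(\log N/\log B)$ stages we have $B^i\ge\|b\|_1$. Then any spanning forest of the network routes $b$, since it contains all bridges. Complete this forest to a spanning tree with single edges that carry nothing. The number of uses of each edge is at most $B^2\lambda^{O(\log N/\log B)}$, as claimed. ∎

A *grammar* consists of symbols and rules. A rule replaces a symbol by at most three symbols, possibly none, and has a nonnegative *usage* vector. A *derivation* of a symbol is a finite tree of rule applications that leaves no symbol. Its usage is the sum over these applications.

**Lemma 9** (compare [BLR25]). *Suppose that a grammar has $n^{O(1)}$ rules and coordinates, and that a given symbol has a derivation of size $n^{O(1)}$ with usage at most 1 in every coordinate. Then in polynomial time, with probability $1-2^{-\Omega(n)}$, one can find $T=\lceil n^{4\delta}\rceil$ derivations of that symbol whose average usage is at most $1+n^{-\delta}$ in every coordinate.*

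*Proof.* We first reduce the depth. Add symbols $X/Y$, standing for a derivation of $X$ in which one copy of $Y$ is left unexpanded. Add the rules $X\to(X/Y)\,Y$ and $X/Z\to(X/Y)(Y/Z)$ with zero usage. For each old rule of $X$ and each $Y$ on its right side, add a rule with the same usage that replaces $X/Y$ by the other symbols of that side. Derivations in the new grammar translate back with the same usage. By the usual centroid splitting [Bre74], a derivation of size $s$ has an equivalent one of depth $O(\log s)$.

Let $\ell=\lfloor\delta\log_3n\rfloor$, and let $\zeta$ be a small constant times $n^{-\delta}$. We prove the following for $h=1,2,\dots,O(1)$, for any usage vectors of polynomial dimension. If a symbol has a derivation of depth at most $h\ell$ and usage at most 1, then we can find a list of $T$ derivations of depth at most $h\ell$ such that each has usage at most $\alpha_h=n^\delta\log^{O(h)}n$ and the average usage is at most $1+O(\zeta)$. These properties of a list can be checked.

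Discard all rules with usage above 1 in some coordinate. By Fact C it suffices to solve this problem: given a probability vector $y$, find a derivation whose usage $u$ is at most $\alpha_h$ and whose *cost* $y\cdot u$ is at most $1+O(\zeta)$.

If $h>1$, run the procedure for $h-1$ on every symbol $Y$ and every bound $\theta=\zeta n^{-\delta}(1+\zeta)^i\le2$ with $i\ge0$, using cost divided by $\theta$ as an extra coordinate. For each $Y$ keep the valid list of least average cost. By dynamic programming, find a cheapest partial derivation of depth at most $\ell$, where an unexpanded symbol is charged the average cost of its list. Symbols without a list must be expanded. The promised derivation has at most $3^\ell\le n^\delta$ subtrees at depth $\ell$, each of usage at most 1. So the minimum is at most $1+O(\zeta)$.

Replace each unexpanded symbol by an independent uniform member of its list. In each coordinate the usage is a sum of independent terms, each at most $\alpha_{h-1}$ (with $\alpha_0=1$), and its mean is $O(n^\delta)$. By the Chernoff bound, all coordinates are $O(n^\delta+\alpha_{h-1}\log n)$ except with probability $\zeta/4$. By Markov's inequality, the cost is at most $1+\zeta$ times its mean with probability at least $\zeta/2$. So one of $O(n/\zeta)$ trials succeeds, except with probability $2^{-\Omega(n)}$. The recursion has constant depth and polynomial branching. ∎

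*Proof of Lemma 5.* Put $\zeta=n^{-\delta}$. Improve maintains a current state $(\bar m,\bar E,\bar f)$ and an *active* set $A\subseteq W$, which is a union of current components. Outside $A$ the current state equals $S$. Initially the state is $S$, and $A$ is the component of the root, or is empty if there is no root.

For $v\in W$ let $y_v=c_v^{\bar m}(b_v(\bar f))$. In each component $C\subseteq W\setminus A$, increase $y_v$ at one cell so that $\sum_{v\in C}(y_v-\tau)=z_\tau(S,C)$. The *gap* is
$$\Gamma=\sum_{v\in W}(y_v-\tau)-\big(z_\tau(S,W)-\gamma\big).$$
Initially $\Gamma\le\gamma$. We run rounds until $\Gamma\le\eta$. Let $\bar\kappa\ge\kappa$ bound the current congestion, and let $\bar Q$, a multiple of $Q$, be the current denominator.

*The grammar of a round.* Amounts $a$ range over the multiples of $1/\bar Q$, and gains $\theta$ over the multiples of $n^{-5}$, both up to a sufficiently large polynomial in absolute value. An *option* at $v\in W$ changes the export of $v$ by an amount $a$, to $b=b_v(\bar f)+a$. There are two kinds.

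* A plain option has value $c_v^{\bar m}(b)$ and price 0.
* If $b$ is an integer, an option may name an integer $1\le j\le|v|$ and buy lightest permits $m'$ with $g_v^{m'}(j)\ge b$. It has value $j$ and price $\omega(m')$.

The gain of an option is $y_v$ minus its value, rounded down to a multiple of $n^{-5}$. The rules, over the cells of $W$, are as follows.

* $\mathrm{Send}(u,v,a)$ becomes one use of a link that carries $a$ from $u$ to $v$; or $\mathrm{Send}(u,w,a)\,\mathrm{Send}(w,v,a)$; or $\mathrm{Send}(u,v,a')\,\mathrm{Send}(u,v,a-a')$.
* $\mathrm{Tree}(v,a,\theta)$ becomes an option at $v$ with change $a$ and gain $\theta$; or $\mathrm{Tree}(v,a-a',\theta-\theta')\,\mathrm{Tree}(u,a',\theta')\,\mathrm{Send}(u,v,a')$.
* $\mathrm{All}(\theta)$ becomes $\mathrm{All}(\theta')\,\mathrm{All}(\theta-\theta')$; or $\mathrm{Tree}(v,0,\theta)$. The second rule counts as a *new root* if $v\notin A$.
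* The start symbol becomes $\mathrm{All}(\theta)$ for any $\theta\ge(1-\zeta)\Gamma$.

By induction on the rules, every derivation of the start symbol has three properties. Its net outflow at each cell equals the total change of its options there. Its options have total gain at least $(1-\zeta)\Gamma$. Its links connect every cell that it mentions to $A$ or to a new root.

Let $\alpha=n^{o(1)}$ be the bound of Lemma 8 for $N=n^{O(1)}$. We impose the following constraints.

* Each cell has at most one option.
* There are at most $r$ new roots, and none in a rooted call.
* The number of uses of links outside $\bar E$, plus the prices of the options, is at most $\alpha\beta$.
* The absolute amounts on all link uses satisfy (1) with $2\alpha\bar\kappa$ in place of $\kappa$.

Each constraint, scaled to have right side 1, is a coordinate of the usage vectors. If a right side is 0, we delete the rules that contribute to that constraint.

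*A target yields a feasible derivation.* Let $f^+$ equal the target flow on $X$, the flow of $S$ on the links of $S$ outside $X$, and 0 elsewhere. It has congestion at most $\kappa$. The difference $\psi=f^+-\bar f$ has congestion at most $2\bar\kappa$, and it is supported on the links of $\bar E\cup F$ inside $X\cup A$.

At each cell of $X\cup A$ choose the option that leads to the export $b_v(f^+)$. On $Y$ let it name $j_v^\star$; by Lemma 2 its price is at most the weight of $m^\star$ on that cell's subtree. Elsewhere let it be plain. The values of these options, each reduced by $\tau$, sum to at most
$$z_\tau(S,X)-\gamma+z_\tau(S,A\setminus X).$$
Their total gain is therefore at least $\Gamma-n^{-4}\ge(1-\zeta)\Gamma$.

Apply Lemma 8 to $\bar Q\psi$ on each component of $X\cup A$ under $\bar E\cup F$. Each cable gives a derivation of a Send symbol, and each spanning tree gives a derivation of some $\mathrm{Tree}(v,0,\theta)$. We take $v\in A$ whenever possible. A component that avoids $A$ is a piece of the target, so the bound on new roots holds. Lemma 8 gives the last two constraints.

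*The update.* Run the algorithm of Lemma 9, and fail if its output does not meet the stated bound. Put $T'=\lceil(1+\zeta)T\rceil$. Add all links of the $T$ derivations to $\bar E$. Replace $\bar m$ by its coordinatewise maximum with all permits bought. Add $1/T'$ times the flow of each derivation to $\bar f$. Add to $A$ all components that contain a mentioned cell.

At each cell the options have total weight at most 1. So its new export is a convex combination of its old export and those of its options. For an active cell, convexity and monotonicity of $c_v$ show that the new $y_v$ is at most the old $y_v$ minus $1/T'$ times the total gain of its options. Hence $\Gamma$ drops by at least $(T/T')(1-\zeta)\Gamma\ge(1-3\zeta)\Gamma$, and there are $O(1/\delta)$ rounds.

A round adds at most $2T\alpha\beta$ to the price and at most $2Tr$ components to $A$. It multiplies the congestion bound by at most $1+4\alpha$ and the denominator by $T'$. This gives the bounds on price, congestion and denominators.

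In a rooted call $A$ stays connected and nonempty. Then $\Gamma\le\eta$ implies $z_{\tau+\eta}(S',W)\le z_\tau(S,W)-\gamma$, because the right side is an integer. In the other kind of call, rounding up loses less than 1 for each component of $A$, and so at most $n^{5\delta}r$ in total. ∎

### 3.4 Extension to symmetric norms

*Proof of Corollary 3.* Let $\nu(r)=\max\{\|r\|_\infty,\|r\|_1/K\}$. We claim that $\nu(r)\le\|r\|\le\chi\,\nu(r)$ for all $r\ge0$. Monotonicity gives $\|r\|\ge\|r\|_\infty$. Averaging $r$ over all permutations of the coordinates gives $\|r\|\ge\|r\|_1\varphi(k)/k$. If $\nu(r)\le1$, then $r$ is a convex combination of 0/1 vectors with at most $\lceil K\rceil$ ones, so $\|r\|\le\chi$.

Guess the largest radius of an optimal solution, and guess its sum of radii within a factor 2. Theorem 2 then gives a solution with $\nu\le2n^\varepsilon\,\mathrm{OPT}$, whose norm is at most $2n^\varepsilon\chi\,\mathrm{OPT}$. For $L_p$ we have $K=k^{1-1/p}$ and $\chi\le2k^{(p-1)/p^2}$. Constant factors are absorbed by decreasing $\varepsilon$. ∎

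## 4 Hardness of Approximation

### 4.1 Non-uniform capacities

A Label Cover instance consists of a biregular bipartite graph $(A,B,E)$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling satisfies the edge $e=uv$, with $u\in A$, if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* is the largest fraction of edges that a labeling satisfies.

We may assume that $|A|=|B|=q$ and that all degrees equal $\Delta$. To arrange this, replace each vertex of $A$ by $|B|$ copies and each vertex of $B$ by $|A|$ copies, and join all copies of adjacent vertices. This preserves the value. The *size* is $N=2q\Delta|\Sigma|$. We use two statements about distinguishing value 1 from value at most $s$.

* For every $\varepsilon>0$ and $s=2^{-(\log N)^{1-\varepsilon}}$, SAT reduces to this problem in quasi-polynomial time [ALM+98, Raz98].
* The Projection Games Conjecture [Mos15], in the form that we use, says that the problem is NP-hard for $s=N^{-c_0}$, for some constant $c_0>0$.

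**The construction.** Its parameters are positive integers $M$, $D$ and $1/h$, and a length $0<\rho\le1$. The points are the vertices of the following weighted graph.

* For each vertex $u\in A\cup B$ and each $a\in\Sigma$ there is a *label point* $(u,a)$ of capacity $M\Delta+1$.
* Each $v\in B$ has $M\Delta$ *demand points* of capacity 0. Each is joined to every label point $(v,b)$ by an edge of length 1.
* For each edge $e=uv$ and each $b\in\Sigma$ there are $M$ *spiders* of type $(e,b)$. A spider has a *head* of capacity 0, joined to $(v,b)$ by an edge of length $\rho$.
* The spider has one *leg* for each $a\in\pi_e^{-1}(b)$. A leg is a path that starts at the head and has $D/h$ further points, each of capacity 1, with edges of length $h$. Its last point is joined to $(u,a)$ by an edge of length 1.

The distance between two points is the smaller of $D$ and their shortest-path distance. There are at most $4NMD/h$ points, and we take $k=n$.

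**Lemma 10.** *If the Label Cover instance has value 1, then there is a solution in which $2q$ radii are at most 1, at most $N$ further radii are at most $\rho$, and all remaining radii are at most $h$.*

*Proof.* Let $\ell$ satisfy all edges. Every label point serves itself. For each edge $e=uv$, consider the $M$ spiders of type $(e,\ell(v))$, and in each of them the leg that leads to $(u,\ell(u))$. That label point serves the last point of the leg. Each point of the leg serves its neighbor toward the head.

All heads adjacent to $(v,\ell(v))$ are now served, so this point can serve the demand points of $v$. Every other point $(v,b)$ with $v\in B$ serves its $M\Delta$ heads. The remaining leg points serve themselves. ∎

**Lemma 11.** *Suppose that the value is at most $1/(1024g^3)$, where $g\ge1$. Then every solution has more than $gq$ radii that are at least 1, or at least $M$ radii that are at least $\rho$, or a radius that is at least $D$.*

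*Proof.* Assume that the first and third alternatives fail. Call a label point *selected* if its radius is at least 1. For $e=uv$, call the type $(e,b)$ *fed* if some selected $(u,a)$ has $\pi_e(a)=b$. Call it *live* if it is fed and $(v,b)$ is selected.

We first find a vertex of $B$ with fewer than $\Delta$ live types. Call $v\in B$ heavy if it has more than $4g$ selected labels, and $u\in A$ heavy if it has more than $32g^2$. The other vertices are light. Fewer than $q/4$ vertices of $B$ and fewer than $q/(32g)$ vertices of $A$ are heavy. So at most $\frac{q}{32g}\cdot\Delta\cdot4g=q\Delta/8$ live types have $u$ heavy and $v$ light.

Give each light vertex a uniformly random selected label, if it has one. An edge with two light ends and $t$ live types is satisfied with probability at least $t/(128g^3)$. So at most $q\Delta/8$ live types have two light ends. Thus more than $3q/4$ light vertices of $B$ share at most $q\Delta/4$ live types, and some $v\in B$ has fewer than $\Delta$.

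Let $X$ consist of the demand points of $v$, its selected label points $(v,b)$, and all spiders adjacent to these label points whose type is not fed. A selected label point has exactly enough capacity for itself and all its heads, and a leg point has exactly enough for itself. So $|X|$ exceeds the total capacity of $X$ by $M\Delta$ minus $M$ times the number of live types at $v$. This is at least $M$. Hence at least $M$ points of $X$ are served from outside $X$.

No label point outside $X$ serves a point of $X$. An unselected one has radius below 1 and is at distance at least 1 from $X$. From a selected one, every path to $X$ traverses a whole leg and so has length at least $D$. Therefore the $M$ points are served by $M$ distinct leg points of spiders outside $X$. Every edge that leaves a spider has length at least $\rho$, so each of these centers has radius at least $\rho$. ∎

*Proof of Theorem 4.* Put $g=\lfloor s^{-1/3}/11\rfloor$, so that Lemma 11 applies to instances of value at most $s$. We may assume that $N$ is large and $2\le g\le N$.

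*Parts (a) and (b).* Take
$$\rho=1/\lceil N^{1/p}\rceil,\qquad M=\lceil2^p\rceil N^3,\qquad D=N^2,\qquad 1/h=\lceil(4NMD)^{1/(p-1)}\rceil .$$
If the value is 1, then $\sum_ir_i^p\le2q+N\rho^p+4NMDh^{p-1}\le4q$. If the value is at most $s$, then $\sum_ir_i^p\ge\min\{gq,M\rho^p,D^p\}=gq$. The $L_p$ costs in the two cases differ by a factor $(g/4)^{1/p}$, and $k=O(N^{6p/(p-1)})$.

The first statement about Label Cover now gives (a), after decreasing $\varepsilon$. The second gives the factor $\Omega(k^{c_0(p-1)/(18p^2)})$, which proves (b).

*Part (c).* We use repeatedly that $\varphi(y)\le j\varphi(x)$ whenever $y\le jx$ and $j$ is an integer. Take $k=N^{\lceil10/\sigma\rceil}$, so that $\varphi(K)\ge N^{10}$. Let $T$ be the least integer with $\varphi(T)\ge N^2$. Then $\varphi(T)\le2N^2$, and therefore $K\ge8N^4T$.

Let $J$ be least with $g^Jq\ge T$. Since $g=N^{\Omega(1)}$, we have $J=O(1/\sigma)$. Also $\varphi(q)\le N$ and $\varphi(g^Jq)\ge N^2$. So there is a $t=g^i$ with $0\le i<J$ such that
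$$\varphi(tgq)\ge N^{1/J}\Phi,\qquad\text{where }\Phi:=\varphi(tq)<N^2.$$
Take $t$ copies of the construction, at distance $D$ from each other, with
$$\rho=1/N,\qquad D=N^3,\qquad 1/h=\lceil\varphi(k)\rceil,\qquad M=\lfloor K/(8N^4t)\rfloor\ge1 .$$
They have at most $8tMN^4\varphi(k)\le k$ points. Add points of capacity 1, at distance $D$ from all others, until there are exactly $k$.

If the value is 1, the cost is at most $\varphi(2tq)+\rho\,\varphi(tN)+h\,\varphi(k)\le4\Phi$.

Suppose that the value is at most $s$. A radius of at least $D$ costs at least $N\Phi$. If there is none, the copies are served separately, and one of the first two alternatives of Lemma 11 holds in at least half of them. The first costs at least $\varphi(tgq)/2\ge N^{1/J}\Phi/2$. For the second, note that $tM\ge K/(16N^4)$; so it costs at least $\rho\,\varphi(tM)/2\ge N^5/32\ge N\Phi$. The two cases therefore differ by a factor $N^{1/J}/8=k^{\Omega(\sigma^2)}$. ∎

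### 4.2 Uniform capacities

We reduce from Set Cover. Let $I$ be the number of element–set incidences, and assume that every element lies in some set. There is a constant $c_1>0$ such that, given $t\le I$, it is NP-hard to distinguish instances that have a cover of size $t$ from those in which every cover has size at least $c_1t\log I$ [DS14].

Let the capacity $U\ge2$ be an upper bound on the set sizes. Put $D=2U$ and $1/h=\lceil(2ID/t)^{1/(p-1)}\rceil$. For each element build a spider with one leg for each set that contains it. A leg is a path of length $D$ from the head, with edges of length $h$. For each set, join the ends of its legs pairwise by edges of length 1.

Let $H\le2ID/h$ be the number of vertices. Place $U$ points at each vertex and one more point at each head. The distance between two distinct points is $h$ plus the shortest-path distance between their vertices, the latter capped at $D$. Set $k=H+t$.

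**Lemma 12.** *If there is a cover of size $t$, then some solution has $\sum_ir_i^p\le2^{p+1}t$.*

*Proof.* Open one center at each vertex, and assign each element to a set of the cover that contains it. Along the corresponding leg, let each cluster take one point from the preceding vertex and give up one of its own. This leaves one point unserved at the end of the leg. For each set of the cover, these points form one more cluster, of size at most $U$ and radius at most 2. All other radii are at most $2h$, and $Hh^p\le t$. ∎

**Lemma 13.** *Every solution yields a cover of size at most $t+2^p\sum_ir_i^p$.*

*Proof.* Call a cluster *mixed* if it has points in two or more spiders. A spider that meets no mixed cluster needs at least one cluster more than it has vertices. The other spiders together need at least as many clusters as they have vertices. So at most $t$ spiders meet no mixed cluster, and we cover their elements with one set each.

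Consider a mixed cluster of diameter less than $D$. A path of length less than $D$ between two spiders uses the unit edges of only one set, and both of its ends lie on legs of that set, away from the heads. So a single set contains all elements whose spiders the cluster meets. The cluster has radius at least $1/2$.

A mixed cluster of diameter at least $D$ has radius at least $U$ and meets at most $U$ spiders. In both cases, a mixed cluster of radius $r$ requires at most $(2r)^p$ sets. ∎

By Lemmas 12 and 13, the optimal values of $\sum_ir_i^p$ in the two cases differ by a factor $\Omega(\log I)$. Since $k$ is polynomial in $I$, Theorem 5 follows.
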